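\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Long-Term Effects of Novel Treatments under Hidden Confounding:\\ The Structural Surrogate Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

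\begin{abstract}
The long-term effect of a new treatment is often forecast by combining a short experiment with long histories in which only older treatments were used. The dynamically adjusted surrogate index does this under a Markov assumption, which fails when an unobserved trait moves both today's surrogates and tomorrow's outcomes. We show that the older treatments can take the place of this assumption. Our model is non-parametric, with one monotone shock per surrogate and arbitrary dependence between shocks across surrogates and periods. The law of the long-term trajectory is identified if and only if the new treatment leaves unchanged every function of the surrogates that the old treatments leave unchanged. For an open and dense set of smooth dynamics, a single binary old treatment meets this condition for all new treatments, whatever the number of surrogates. On the same set the problem is well-posed: the effect is a Lipschitz function of the data distribution. Under enough smoothness we construct a root-$n$, asymptotically normal and efficient estimator. It needs no proxies, no completeness or source conditions, and no model of the historical policy.
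\end{abstract}

\section{Introduction}

A software vendor pilots a new onboarding program, a clinic tries a new dosing schedule, and a school district tests a new form of tutoring. Each must decide within months whether to keep an intervention whose value will take years to show. Each also owns years of records, but the records predate the intervention and were shaped by other ones.

The surrogate index of \citet{athey} uses the records to predict the long-term outcome from short-term measurements, and then compares the predictions across the arms of the pilot. \citet{battocchi} observed that adaptively assigned older treatments contaminate this prediction, and showed how to remove their contribution. The resulting dynamically adjusted index is valid when the surrogates form a Markov state, so that nothing else in a unit's past helps to predict its untreated future.

This assumption is hard to believe. A customer's usage may be high because its business is growing, and growth will raise next year's spending whether or not usage does. An index fitted to the records credits usage with both effects. A new treatment that raises usage does not make the business grow, so the index misjudges it, however many records there are.

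Our first result says exactly when the assumption can be dropped. We let the unobserved shocks to the surrogates be arbitrarily dependent over time. Call a function of the surrogates \emph{conserved} if no sequence of old treatments changes its value for any unit. Theorem~\ref{thm:id} shows that the law of the long-term trajectory under a new treatment is identified if and only if the new treatment changes no conserved function. This condition is a property of the observed distributions, and it is usually met. One binary old treatment generically conserves nothing but constants, in any dimension. This is so even if its immediate effect is the same vector for every unit, because non-linear dynamics turn that vector in different directions for different units. Linear dynamics are a degenerate case.

Our second result is that these effects can be estimated at the parametric rate. Non-parametric methods based on instruments or proxies typically solve an ill-posed inverse problem, and obtain root-$n$ inference by assuming that the target is regular enough. Here we prove the regularity. A Poincar\'e inequality for the action of the old treatment makes the long-term effect Lipschitz in the data distribution (Theorem~\ref{thm:stable}). From this we derive an efficient estimator and confidence intervals under primitive conditions, without assuming any nuisance rates (Theorem~\ref{thm:clt}).

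Some assumptions remain. Treatments must act through the surrogates, and old treatments must be randomized given the observed history. Each surrogate must be increasing in its own scalar shock. For Markov models with positive densities this last condition is only a normalization, but with dependent shocks it is a real restriction. The inference theorem is for fixed dimension and horizon, and it asks for a high degree of smoothness that we have not tried to optimize.

Our work belongs to the literature on long-term effects under hidden confounding. \citet{ikmw} use sequential short-term outcomes as proxies, but need the treatment of interest to appear in the records. \citet{hung} build a surrogate index from proxies and bridge functions. Closest in aim are \citet{bibaut}, who use past experiments as instruments in a conditional mean model. There, $K$ experiments give $K$ equations, exact identification is confined to a $K$-dimensional space of targets, and the asymptotics let $K$ grow. Lagged instruments are used by \citet{thams} in linear autoregressions and by \citet{berry} in structural dynamic models.

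Our identification argument draws on the econometrics of triangular models. Ranks serve as control variables in \citet{imbensnewey}. \citet{torgo15} and \citet{dhf} found that a discrete instrument can suffice, because the discrepancy between two candidate structural functions is invariant under quantile matching. \citet{gunsilius} gives a multivariate version. The sufficiency half of Theorem~\ref{thm:id} carries their idea over to trajectories. The absence of conserved functions is a form of the measurable separability of \citet{florens}, and \citet{caetano} use covariates to obtain several effects from one instrument. To our knowledge, the exact criterion for a given intervention is new, as are well-posedness and root-$n$ efficient estimation in a non-parametric multivariate model of this kind. The estimator of \citet{torgo17}, by comparison, takes the structural function to be parametric.

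\section{Problem and Methodology}

Consider a firm that records a vector $S_t\in\R^p$ of surrogates for each customer in each period. One coordinate, $Y_t$, is revenue. In the past the firm made investments $T_t$ according to an adaptive policy. It has now tested a new investment, and has seen only the immediate effect on the surrogates. We forecast the effect on cumulative revenue in three steps.

\begin{enumerate}
\item Match historical customers who received different investments but had the same shocks. Conditional ranks tell us who they are.
\item Compare the futures of matched customers. Their surrogates differ while their hidden prospects do not, so the comparison reveals what the surrogates cause.
\item Chain such comparisons until they reproduce the move made by the new investment.
\end{enumerate}

\subsection{A two-period example}

Let the old investment be binary, and let
\[
S_1=d(S_0)\,T_1+U_1,\qquad S_2=b(S_1)+A\,T_2+U_2,
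\]
where $d$ and $b$ are unknown functions and $(S_0,U_1,U_2)$ are arbitrarily dependent. The new investment adds a vector $\Delta$ to $S_1$. With no other investments, its effect on $S_1+S_2$ is $\Delta+\E[b(U_1+\Delta)-b(U_1)]$.

\paragraph{Dynamic adjustment alone.} Removing the effect of $T_2$ gives the index
\[
s+b(s)+\E[U_2\mid S_1=s].
\]
The last term is predictive but not causal. For instance, let $p=1$ and $d\equiv1$, let $T_1$ be a fair coin, let $U_1$ be standard normal, and let $U_2$ be $\rho U_1$ plus independent noise. Then $\E[U_1\mid S_1=s]=s-\Pr(T_1=1\mid S_1=s)$ has slope between $3/4$ and $1$. The bias lies between $3\rho\Delta/4$ and $\rho\Delta$, so it can have any sign and size.

\paragraph{Matching on shocks.} Randomization of $T_1$ identifies $d$, and hence reveals $U_1$. Let $\mu(s,u,a)$ be the mean of $S_2$ given $S_0=s$, $U_1=u$, $T_1=a$ and $T_2=0$. The hidden term $\E[U_2\mid S_0=s,U_1=u]$ cancels from the difference
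\[
\mu(s,u,1)-\mu(s,u,0)=b(u+d(s))-b(u).
\]

\paragraph{Reaching the new treatment.} We now know how $b$ changes over every step $\pm d(s)$, from every starting point $u$. Steps borrowed from different customers can be taken in succession. If $d(s)=(s_1,s_1^2,\dots,s_1^p)$, for example, then sums of such steps fill $\R^p$. One binary investment then identifies the effect of every $\Delta$. The rest of the paper removes the additive structure and asks how stable this chaining is.

\section{Formal Setting}

There is an observational population $o$ and an experimental population $e$. Periods run from $0$ to $M$, and the novel treatment, written $\star$, is given in period $L$, where $1\le L<M$. The design of \citet{battocchi} has $L=1$. Put $D=p(M+1)$.

We call a Borel map $\Psi:\R^N\to\R^N$ \emph{triangular} if, for each $j$, its $j$th coordinate depends only on the first $j$ arguments and is an increasing bijection of $\R$ in the $j$th. This bijection and its inverse must be locally absolutely continuous. Triangular maps form a group, and by Fubini's theorem they preserve Lebesgue null sets.

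\begin{assumption}[Structural Dynamics]\label{ass:dyn}
For Borel functions $F_t$ and shocks $U=(U_0,\dots,U_M)$,
\[
S_0=U_0,\qquad S_t=F_t(S_{t-1},T_t,U_t).
\]
Each $F_t(s,a,\cdot)$ is triangular on $\R^p$, including for $(t,a)=(L,\star)$. In each population, $U$ has an almost everywhere positive density on $\R^D$.
\end{assumption}

Nothing else is asked of $U$. It may contain permanent traits, latent trends and long memory. Every controlled Markov process with positive transition densities can be written in this form with independent shocks \citep{rosenblatt}.

Old treatments take values in a Borel set $\mcT\subseteq\R^k$ that contains the baseline value $0$. Fix a probability measure $\kappa$ on $\mcT$ with $\kappa(\{0\})>0$. This covers discrete treatments, and also continuous investments that are often zero.

\begin{assumption}[Sequential Randomization and Positivity]\label{ass:rand}
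In population $o$, the law of $T_t$ given $(U,T_1,\dots,T_{t-1})$ depends only on the history $H_{t-1}=(S_0,T_1,\dots,T_{t-1},S_{t-1})$ and has a positive density $\pi_t$ with respect to $\kappa$. We observe $H_M$. In population $e$, units are untreated before period $L$, and an independent coin assigns $T_L\in\{0,\star\}$. We observe $H_L$.
\end{assumption}

\begin{assumption}[Invariance]\label{ass:inv}
The two populations share the functions $F_t$ and the conditional law of $U_{>L}$ given $U_{\le L}$.
\end{assumption}

A \emph{model} is any specification that satisfies these three assumptions. Two models are \emph{compatible} if they generate the same distribution for each of the two data sets.

\paragraph{Notation.} For a treatment sequence $\ba$, the counterfactual trajectory is $S^{\ba}=\Psi_{\ba}(U)$, where $\Psi_{\ba}$ is triangular on $\R^D$. Shorter sequences are padded with zeros. The superscript $0$ means no treatment, and the superscript $\star$ means the novel treatment alone. With $\bar Y=\sum_{t=L}^M Y_t$, the long-term effect is
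\[
\tau:=\E_e\big[\bar Y^{\star}-\bar Y^{0}\big]. \tag{target}
\]
We write $V=U_{>L}$ for the future shocks, and $\Phi(x,v)$ for the untreated path $S_{>L}$ that starts from $S_L=x$ and receives shocks $v$. The map $\Phi(x,\cdot)$ is triangular. Null events for $U$ are the same in both populations.

\section{Surrogates with Dependent Shocks: Non-Parametric Identification}\label{sec:id}

The first step is to match units across treatments.

\begin{lemma}[Matching]\label{lem:match}
The data determine the law of $S^0$ in both populations. Up to null sets, they also determine the map $S^0\mapsto S^{\ba}$ for $\kappa^M$-almost every $\ba$, and the map $S^0_{\le L}\mapsto S^\star_{\le L}$.
\end{lemma}

\begin{definition}[Conserved Functions]
A Borel function $\varphi:\R^p\to\R$ is \emph{conserved} if $\varphi(S_L^{\ba})=\varphi(S_L^0)$ almost surely, for $\kappa^L$-almost every $\ba\in\mcT^L$.
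\end{definition}

Our condition on the novel treatment is
\begin{equation}\label{eq:cons}
\varphi(S_L^\star)=\varphi(S_L^0)\ \text{ almost surely, for every conserved }\varphi. \tag{CONS}
\end{equation}
By Lemma~\ref{lem:match}, the data distributions decide whether it holds. It holds for every novel treatment when only constants are conserved (up to null sets).

\begin{theorem}[Exact Criterion for Identification]\label{thm:id}
Under Assumptions~\ref{ass:dyn}--\ref{ass:inv}:
\begin{enumerate}
\item[(i)] If \eqref{eq:cons} holds, then all compatible models give the same law to the whole trajectory $S^\star$ in population $e$. In particular, $\tau$ is identified whenever it exists.
\item[(ii)] If \eqref{eq:cons} fails, then the laws that compatible models give to the next outcome $Y^\star_{L+1}$ are not all equal, and do not even form a tight family. Suppose also that this outcome is uniformly Lipschitz in its own shock, and that both are integrable. Then every real number equals $\E_e[Y^\star_{L+1}]$ in some compatible model.
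\end{enumerate}
\end{theorem}

The reason for (ii) is that a conserved function is itself a function of the shocks. Whatever follows it in the records can be attributed either to the surrogates or to the hidden process. A treatment that changes it exposes the difference.

The proof is unchanged if $F_t$ depends on the last $q$ surrogate vectors, provided that $\varphi$ is taken to be a function of the last $q$ vectors too. The theorem also gives a way to justify the index of \citet{battocchi} from data. If \eqref{eq:cons} holds and \emph{some} compatible model has independent shocks, then the true effect equals the effect in that model, which is what their index computes.

With dependent shocks, the right index has two arguments. The first is the value to which the surrogates are set. The second is the history that the unit would have had without treatment, which carries the information about its hidden prospects.

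\begin{corollary}[Structural Surrogate Index]\label{cor:index}
Let $\bar y(x,v)$ be the cumulative outcome along the path $(x,\Phi(x,v))$, and define
\[
g(x;h):=\E_o\big[\bar y(x,V)\mid S^0_{\le L}=h\big]. \tag{structural index}
\]
If only constants are conserved, then the observational data alone determine $g$ on a product of two sets of full measure. Moreover, whenever the expectations exist,
\[
\tau=\E_e\big[g(S_L^\star;S^0_{\le L})-g(S_L^0;S^0_{\le L})\big].
\]
\end{corollary}

A regression of untreated outcomes on untreated histories sees $g$ only on the diagonal, where $x$ is the last entry of $h$. The old treatments supply the rest.

\section{Surrogates with Dependent Shocks: Stability and Inference}\label{sec:inf}

We now take $L=1$ and $\mcT=\{0,1\}$, and we let both populations have the same shock density $c$. We observe $n$ independent units $Z^1,\dots,Z^n$, each experimental with a fixed probability in $(0,1)$. The propensities $\pi_t$ are bounded away from zero. Otherwise they are arbitrary and unknown.

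It is convenient to measure surrogates and shocks on the cube $Q=[0,1]^p$, whose interior is identified with $\R^p$ by the coordinatewise logit. Write $R_t(s,a,\cdot)$ for the inverse of $F_t(s,a,\cdot)$. The parameter is $\theta=(c,R_1,\dots,R_M)$.

\begin{definition}[Smooth Models]
$\Theta(m,K)$ is the set of all $\theta$ with the following properties.
\begin{enumerate}
\item The functions $c$ and $R_t(\cdot,a,\cdot)$ have $C^m$ norm at most $K$.
\item $c\ge1/K$ and $\int c=1$.
\item The coordinate $R_{t,j}(s,a,x)$ depends on $x$ only through $x_1,\dots,x_j$. It equals $0$ at $x_j=0$ and $1$ at $x_j=1$, and $\partial_{x_j}R_{t,j}\ge1/K$.
\item $R_1(s,0,x)=x$, and $R_t(0,0,x)=x$ for $t\ge2$.
\end{enumerate}
\end{definition}

The last property only relabels the shocks: replace $U_1$ by $F_1(U_0,0,U_1)$, and $U_t$ by $F_t(0,0,U_t)$ for $t\ge2$. The trajectory $S^{\ba}$ has density
\begin{equation}\label{eq:density}
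f_\theta^{\ba}(s)=c\big(s_0,R_1(s_0,a_1,s_1),\dots,R_M(s_{M-1},a_M,s_M)\big)\prod_{t,j}\partial_{x_j}R_{t,j}(s_{t-1},a_t,s_t),
\end{equation}
and $\tau(\theta)=\int\bar Y\,(f_\theta^\star-f_\theta^0)$. Let $P_\theta$ be the law of $Z$ under $\theta$ and the true assignment probabilities.

\subsection{Relevance of the Old Treatment}

The map $\Lambda_{t,s}=F_t(s,1,\cdot)\circ R_t(s,0,\cdot)$ sends the untreated surrogates of a unit with previous state $s$ to its treated surrogates. For $\sigma=(s_1,\dots,s_r)\in Q^r$, the total displacement after $r$ such steps, on the log-odds scale, is
\[
d_t(\sigma,x)=\logit\big(\Lambda_{t,s_r}\circ\dots\circ\Lambda_{t,s_1}(x)\big)-\logit(x).
\]
When $m\ge2$, this extends to a $C^1$ function on $Q^r\times Q$ (see Appendix~\ref{app:inf}).

\begin{definition}[Relevance]
The old treatment is \emph{relevant in period $t$} if there is an $r\ge1$ such that, for every $x\in Q$, the derivative $\partial_\sigma d_t(\sigma,x)$ has rank $p$ at some $\sigma$.
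\end{definition}

Relevance involves neither the law of the shocks nor the novel treatment. A single scalar effect modifier can be enough: a log-odds shift by the first $p$ powers of one coordinate of $s$ is relevant with $r=p$.

\begin{lemma}[Relevance Is Generic]\label{lem:generic}
For $m\ge3$, the models in which the old treatment is relevant in every period form an open and dense subset of $\bigcup_K\Theta(m,K)$ in the $C^m$ topology.
\end{lemma}

\subsection{Well-Posedness}

The key estimate says that a nearly conserved function is nearly constant, however rough it is.

\begin{lemma}[Poincar\'e Inequality]\label{lem:poincare}
Let $\theta\in\Theta(2,K)$, and let the old treatment be relevant in period $t$. There is a constant $C_t$ such that every bounded Borel $\varphi:Q\to\R$ satisfies
\[
\iint|\varphi(x)-\varphi(x')|\,dx\,dx'\le C_t\,\mcE_t(\varphi),\qquad
\mcE_t(\varphi):=\iint|\varphi(\Lambda_{t,s}(x))-\varphi(x)|\,ds\,dx .
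\]
\end{lemma}

In particular, relevance in period $1$ implies that only constants are conserved. It also gives a quantitative form of Theorem~\ref{thm:id}.

\begin{theorem}[Lipschitz Stability]\label{thm:stable}
Let $\theta\in\Theta(2,K)$, and let the old treatment be relevant in period $1$. Then
\[
|\tau(\theta')-\tau(\theta)|\le C\cdot\TV(P_{\theta'},P_\theta)\qquad\text{for all }\theta'\in\Theta(2,K).
\]
The constant $C$ depends only on $p$, $M$, $K$, $C_1$ and the lower bounds on the sampling and assignment probabilities.
\end{theorem}

So any procedure that fits a model in $\Theta(2,K)$ to the data, at any rate in total variation, recovers the long-term effect at the same rate.

\subsection{Estimation and Inference}

Let $\ell_\theta(Z)$ be $\log f_\theta^{T}(S)$ for an observational unit, and the logarithm of the corresponding $(S_0,S_1)$-marginal for an experimental unit. This is the log-likelihood with the policy factors left out.

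Set $m=17D+10$. Let $\mcH_0$ be the linear span of differences of elements of $\bigcup_K\Theta(m,K)$, and let $\mcH$ be its closure in the Sobolev norm $W^{D,2}$. Write $\dot\ell_\theta(Z)\in\mcH$ and $\dot\tau_\theta\in\mcH$ for the gradients of $\ell_\theta(Z)$ and $\tau(\theta)$. Algorithm~1 is a cross-fitted one-step estimator \citep{bkrw} with a regularized Riesz representer, in the spirit of \citet{cns}.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1.} Debiased Estimation with Dependent Shocks
\begin{enumerate}
\item Split the units at random into two halves. Carry out steps 2--4 for each half $O$, writing $\E_O$ for the average over $O$.
\item On the other half, let $\hat\theta$ maximize $\sum_i\ell_\theta(Z^i)$ over a minimal $n^{-9/20}$-net of $\Theta(m,K)$ in the $C^1$ norm.
\item With $\lambda=n^{-1/4}$, set $\hat\Sigma=\E_O[\dot\ell_{\hat\theta}\otimes\dot\ell_{\hat\theta}]$ and $\hat v=(\hat\Sigma+\lambda I)^{-1}\dot\tau_{\hat\theta}$.
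\item Set $\hat\tau_O=\tau(\hat\theta)+\E_O\ip{\hat v}{\dot\ell_{\hat\theta}}$ and $\hat\sigma_O^2=\ip{\hat v}{\hat\Sigma\hat v}$.
\item Return the averages $\hat\tau$ and $\hat\sigma^2$ over the two halves.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[Efficient Root-$n$ Inference]\label{thm:clt}
Let $\theta\in\Theta(m,K)$, and let the old treatment be relevant in periods $1,\dots,M-1$. Then $\tau$ has an efficient influence function $\alpha\in L^2(P_\theta)$ in the model $\bigcup_K\Theta(m,K)$, which is the same whether or not the policy is known. Moreover,
\[
\sqrt n\,(\hat\tau-\tau)=\frac1{\sqrt n}\sum_{i=1}^n\alpha(Z^i)+o_p(1)\ \to_d\ N(0,\sigma^2),\qquad \hat\sigma^2\to_p\sigma^2:=\E[\alpha^2].
\]
If $\sigma>0$, the Wald interval with standard error $\hat\sigma/\sqrt n$ has asymptotically exact coverage.
\end{theorem}

The net in step 2 keeps the proof short and is not meant for computation. Any fit in $\Theta(m,K)$ with total variation error $O_p(n^{-9/20})$ can replace it.

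\section{An Additive Data Generating Process Example}\label{sec:ex}

We return to $\R^p$ and general $L$. With additive shocks the conserved functions can be listed. Suppose that $F_L(s,a,u)=b_L(s,a)+u$ for the old treatments, and put $\Delta^{\ba}=S_L^{\ba}-S_L^0$. Draw $\ba$ from $\kappa^L$ independently of $U$, and let $\G$ be the closed subgroup of $\R^p$ generated by the support of $\Delta^{\ba}$.

\begin{theorem}[Additive Shocks]\label{thm:add}
Only constants are conserved if and only if $\G=\R^p$. If the shock is additive under the novel treatment too, then \eqref{eq:cons} holds if and only if $\Delta^\star:=S_L^\star-S_L^0$ lies in $\G$ almost surely.
\end{theorem}

\begin{corollary}[Linear and Non-Linear Dynamics]\label{cor:add}
Let $S_t=b(S_{t-1})+AT_t+U_t$.
\begin{enumerate}
\item[(i)] If $b(s)=Bs$ and $\kappa$ has support $\R^k$, then $\G$ is the column space of $[A,\ BA,\ \dots,\ B^{L-1}A]$. Identification for all novel treatments therefore requires $kL\ge p$.
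\item[(ii)] Let $\mcT=\{0,1\}$ with both values possible, let $A\ne0$ and $L\ge2$, and let $b$ be continuous. Suppose that the range of $s\mapsto b(s+A)-b(s)$ lies in no affine hyperplane. Then the effect of every novel treatment is identified. Such $b$ are open and dense in the topology of locally uniform convergence.
\end{enumerate}
\end{corollary}

Part (i) is the linear example of \citet{battocchi} with serially dependent shocks. There the criterion becomes the rank condition of linear control theory, which also appears in \citet{thams}, and the number of instruments must grow with the number of surrogates. Part (ii) shows that, after an arbitrarily small perturbation of the dynamics, two periods of one binary treatment identify the effect in every dimension.

\appendix

\section{Proofs of Theorems in Section~\ref{sec:id}}

We use the uniqueness of triangular transport \citep[see][]{bkm}, and recall its short proof.

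\begin{lemma}\label{lem:kr}
Let $X$ have an almost everywhere positive density on $\R^N$. If $\Psi$ and $\Psi'$ are triangular and $\Psi(X)$ has the same law as $\Psi'(X)$, then $\Psi=\Psi'$ almost everywhere.
\end{lemma}

\begin{proof}
The triangular map $\Xi=\Psi^{-1}\circ\Psi'$ preserves the law of $X$. Suppose that it fixes the first $j-1$ coordinates almost surely. Then for almost every $x_{<j}$, the increasing bijection $\Xi_j(x_{<j},\cdot)$ preserves the conditional law of $X_j$. So the conditional distribution function takes the same value at $\Xi_j(x)$ as at $x_j$. That function is strictly increasing, which gives $\Xi_j(x)=x_j$. Induction on $j$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:match}}

Let $f^{\ba}$ be the density of $S^{\ba}$ in population $o$. By Assumption~\ref{ass:rand}, the observational data have density
\[
f^{\ba}(s)\prod_t\pi_t(a_t\mid h_{t-1})
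\]
with respect to the product of Lebesgue measure and $\kappa^M$. Each $\pi_t$ is positive and is the observed conditional density of $T_t$ given $H_{t-1}$. Hence $f^{\ba}$ is determined for almost every $\ba$. Since $\kappa(\{0\})>0$, this includes $\ba=0$ and almost every padded sequence from $\mcT^L$.

The map $\Psi_{\ba}\circ\Psi_0^{-1}$ is triangular and carries $f^0$ to $f^{\ba}$, so it is determined by Lemma~\ref{lem:kr}. The same argument on the first $L+1$ blocks, applied to the two arms of the experiment, determines the map $S^0_{\le L}\mapsto S^\star_{\le L}$.

Finally, the control arm gives the law of $S^0_{\le L}$ in population $e$. The vector $S^0_{\le L}$ is a bijective function of $U_{\le L}$, and $S^0_{>L}=\Phi(S_L^0,V)$. So by Assumption~\ref{ass:inv}, the law of $S^0_{>L}$ given $S^0_{\le L}$ is the same as in population $o$. \qed

\subsection{Proof of Theorem~\ref{thm:id}}

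\paragraph{Sufficiency.} Let primes denote a compatible model, and define $U'=(\Psi_0')^{-1}(\Psi_0(U))$. The two models agree on the law of $S^0$, so in each population $U'$ has the law of the primed shocks. Build the primed trajectories from $U'$. Then $S'^{0}=S^0$, and Lemma~\ref{lem:match} gives, almost surely,
\begin{equation}\label{eq:same}
S'^{\ba}=S^{\ba}\ \text{ for almost every }\ba\in\mcT^L,\qquad S'^{\star}_{\le L}=S^\star_{\le L}.
\end{equation}

Let $G(x,v)$ be the future shocks that the primed model needs in order to produce the path $\Phi(x,v)$ from $x$. That is, define $G$ by
\begin{equation}\label{eq:G}
\Phi'(x,G(x,v))=\Phi(x,v).
\end{equation}
By \eqref{eq:same}, for almost every $\ba$,
\begin{equation}\label{eq:Gcons}
G(S_L^{\ba},V)=V'=G(S_L^0,V)\quad\text{almost surely.}
\end{equation}
Here $S_L^{\ba}$ depends only on $(\ba,U_{\le L})$, and the law of $(U_{\le L},V)$ is equivalent to a product of Lebesgue measures. By Fubini's theorem, for almost every $v$, each coordinate of $G(\cdot,v)$ is conserved.

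For each such $v$, condition \eqref{eq:cons} gives $G(S_L^\star,v)=G(S_L^0,v)$ almost surely. Fubini's theorem now yields $G(S_L^\star,V)=V'$ almost surely. Therefore
\[
S'^\star_{>L}=\Phi'(S_L^\star,V')=\Phi(S_L^\star,V)=S^\star_{>L}.
\]

\paragraph{Necessity.} Let $\varphi$ be conserved and violate \eqref{eq:cons}. For some rational $q$, one of the sets $B=\{\varphi>q\}$ and $B=\{\varphi\le q\}$ gives positive probability to the event $E=\{S_L^0\notin B,\ S_L^\star\in B\}$. The indicator $1_B$ is conserved.

Let $W$ be the coordinate of $U_{L+1}$ that belongs to the outcome. For $\zeta\ge0$, let $\chi$ act on that coordinate by $w\mapsto w+\zeta\max(w,0)$ and fix the others. With exponents denoting iterates, define
\[
F'_{L+1}(s,a,u)=F_{L+1}\big(s,a,\chi^{1_B(s)}(u)\big),\qquad
U'_{L+1}=\chi^{-1_B(S_L^0)}(U_{L+1}).
\]
Keep the policy and all other functions and shocks. The map $U\mapsto U'$ is triangular and fixes $U_{\le L}$, so all three assumptions still hold. Since $1_B$ is conserved, the two changes cancel along almost every sequence of old treatments. The experiment stops before they take effect. Hence the new model is compatible with the original one.

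Let $y(w)$ be the value that $Y^\star_{L+1}$ would take in the original model if $W$ were replaced by $w$. This is a random increasing bijection of $\R$. In the new model,
\[
Y'^\star_{L+1}=y\big(\chi^{\iota}(W)\big),\qquad \iota=1_B(S_L^\star)-1_B(S_L^0).
\]
The event $E\cap\{W>0\}$ has positive probability, and on it $Y'^\star_{L+1}$ increases to $+\infty$ as $\zeta\to\infty$. So these laws are not tight.

Under the additional hypotheses, the mean of $Y'^\star_{L+1}$ is finite and continuous in $\zeta$ by dominated convergence. Its part on $\{\iota\le0\}$ stays bounded, because $|\chi^{-1}(W)-W|\le|W|$. Its part on $E=\{\iota=1\}$ tends to $+\infty$ by monotone convergence. Replacing $\max(w,0)$ by $\min(w,0)$ sends the mean to $-\infty$ instead. Both families start from the true value at $\zeta=0$, so every real value occurs. \qed

\subsection{Proof of Corollary~\ref{cor:index}}

The derivation of \eqref{eq:Gcons} used only the observational data. If only constants are conserved, it shows that $G(x,v)=\gamma(v)$ for some function $\gamma$ and almost every $(x,v)$. It follows that $V'=\gamma(V)$ almost surely. For every $x$ outside a null set, we then have $\Phi'(x,\gamma(v))=\Phi(x,v)$ for almost every $v$. For every $h$ outside a null set, $V$ has a density given $S^0_{\le L}=h$, and $V'=\gamma(V)$ under this conditional law. Thus $g'(x;h)=g(x;h)$ for all such $x$ and $h$.

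For the last formula, note that $\bar Y^\star=\bar y(S_L^\star,V)$ and $\bar Y^0=\bar y(S_L^0,V)$, where $S_L^\star$ and $S_L^0$ are functions of $S^0_{\le L}$. Condition on $S^0_{\le L}$ and apply Assumption~\ref{ass:inv}. \qed

\section{Proofs of Theorems in Section~\ref{sec:inf}}\label{app:inf}

The constant $C$ may change from line to line. On $\Theta(2,K)$, the maps $R_t$, $F_t$, $\Psi_{\ba}$, $\Psi_{\ba}^{-1}$ and $\Phi$ are uniformly Lipschitz, jointly in their continuous arguments. This is because the Jacobians to be inverted are bounded triangular matrices whose diagonals are bounded below. The densities \eqref{eq:density} are uniformly bounded in $C^1$ and bounded away from zero.

To see that $d_t$ extends to the boundary, let $\Lambda$ be the composition in its definition. Integrating $\partial_{x_j}\Lambda_j$ from each end of $[0,1]$ gives $\Lambda_j=x_jk_0$ and $1-\Lambda_j=(1-x_j)k_1$, where $k_0$ and $k_1$ are positive $C^1$ functions of $(\sigma,x)$. The $j$th coordinate of $d_t$ is then $\log(k_0/k_1)$.

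\subsection{Proof of Lemma~\ref{lem:generic}}

By the formula just given, $\partial_\sigma d_t$ depends continuously on $\theta\in C^2$ in the uniform norm. Since $Q$ is compact, relevance is an open condition.

For density, fix $t$ and distinct interior points $s_0,\dots,s_p$ of $Q$. Given $p\times p$ matrices $J_0,\dots,J_p$, choose a smooth $\xi:Q\to\R^p$, depending linearly on them, with $\partial\xi(s_i)=J_i$. Replace $F_t(s,1,u)$ by $\logit^{-1}(\logit F_t(s,1,u)+\xi(s))$. A log-odds shift is a smooth increasing diffeomorphism of $[0,1]$. So the new parameter is admissible, and it tends to $\theta$ in $C^m$ as the $J_i$ tend to zero.

For $r=1$, the change adds $\xi(s)$ to $d_t(s,x)$. If relevance fails afterwards, then for some $x\in Q$ all $p+1$ matrices $J_i+\partial_sd_t(s_i,x)$ are singular. The singular matrices form a finite union of manifolds of dimension at most $p^2-1$, and $\partial_sd_t$ is Lipschitz in $x$. Hence the tuples $(J_0,\dots,J_p)$ for which this happens have Hausdorff dimension at most
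\[
p+(p+1)(p^2-1)<(p+1)p^2.
\]
They form a null set, so arbitrarily small perturbations achieve relevance. Each period can be treated separately. \qed

\subsection{Proof of Lemma~\ref{lem:poincare}}

Work in the coordinates $z=\logit x$, and put $\phi(z)=\varphi(x)$. Lebesgue measure on $Q$ becomes the product logistic density $q$, which satisfies $q(z+h)\le e^{\|h\|_1}q(z)$.

\paragraph{From one step to $r$ steps.} Define
\[
e(z)=\int_{Q^r}\big|\phi(z+d_t(\sigma,x))-\phi(z)\big|\,d\sigma .
\]
Split the difference into its $r$ steps. Each partial composition of the maps $\Lambda_{t,s_i}$ carries Lebesgue measure on $Q$ to a measure with bounded density. Therefore $\int e\,q\le C\,\mcE_t(\varphi)$.

\paragraph{Nearby points reach a common ball.} Fix $x^\circ\in Q$. By relevance and continuity, there are an interior point $\sigma^\circ$ and $p$ coordinates of $\sigma$ in which $d_t$ has an invertible derivative at $(\sigma^\circ,x^\circ)$. Apply the inverse function theorem in these coordinates, treating the other coordinates and $x$ as parameters. It gives a neighborhood $N$ of $x^\circ$ in $Q$, a ball $B\subset\R^p$ and a constant $c_0>0$ with the following property. For every $x\in N$, the law of $d_t(\sigma,x)$ under uniform $\sigma$ is at least $c_0$ times Lebesgue measure on $B$.

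Cover $Q$ by finitely many such neighborhoods. We may take a common constant $c_0$ and a common radius $2\rho_0$ for the balls. Since $\logit^{-1}$ is Lipschitz, there is a $\rho\in(0,\rho_0]$ such that $|z-z'|\le\rho$ places the corresponding $x$ and $x'$ in one neighborhood. The set $(z+B)\cap(z'+B)$ then contains a ball of radius $\rho_0$. Average the inequality
\[
|\phi(z)-\phi(z')|\le|\phi(z)-\phi(y)|+|\phi(y)-\phi(z')|
\]
over $y$ in that ball. This gives $|\phi(z)-\phi(z')|\le C(e(z)+e(z'))$, and so
\begin{equation}\label{eq:local}
\int\!\!\int_{|h|\le\rho}|\phi(z+h)-\phi(z)|\,dh\;q(z)\,dz\le C\,\mcE_t(\varphi).
\end{equation}

\paragraph{From local to global.} Let $\omega$ be a smooth probability density supported in $\{|h|\le\rho\}$, and put $\tilde\phi(z)=\int\phi(z+h)\omega(h)\,dh$. Then
\[
\tilde\phi(z)-\phi(z)=\int(\phi(z+h)-\phi(z))\,\omega(h)\,dh,\qquad
\nabla\tilde\phi(z)=-\int(\phi(z+h)-\phi(z))\,\nabla\omega(h)\,dh .
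\]
By \eqref{eq:local}, both have $L^1(q)$ norm at most $C\,\mcE_t(\varphi)$.

Let $X$ and $X'$ be independent with density $q$. If $\Pi$ is the logistic distribution function, a number $w$ lies between $X_j$ and $X_j'$ with probability $2\Pi(w)(1-\Pi(w))=2\Pi'(w)$. Changing one coordinate at a time therefore gives
\[
\E|\tilde\phi(X)-\tilde\phi(X')|\le2\sum_j\E|\partial_j\tilde\phi(X)|.
\]
The triangle inequality now yields $\E|\phi(X)-\phi(X')|\le C\,\mcE_t(\varphi)$. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}

Put $\varepsilon=\TV(P_{\theta'},P_\theta)$. The sampling and assignment probabilities are bounded below, so $\|f_{\theta'}^{\ba}-f_\theta^{\ba}\|_1\le C\varepsilon$ for every $\ba\in\{0,1\}^M$. The same bound holds for the $(S_0,S_1)$-marginals under $\star$.

\paragraph{Matching is stable.} For a density $f$ on a cube, let $\mcR_f$ be its Rosenblatt map, whose $j$th coordinate is the conditional distribution function of the $j$th variable given the earlier ones. For densities that are bounded in $C^1$ and bounded below, $\mcR_f^{-1}$ is uniformly Lipschitz. Each coordinate of $\mcR_f$ is a ratio of partial integrals of $f$ whose denominator is bounded below. Hence $\|\mcR_f-\mcR_{f'}\|_1\le C\|f-f'\|_1$.

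Couple the two models by $\mcR_{c'}(U')=\mcR_c(U)$. Write $f=f_\theta^{\ba}$ and $f'=f_{\theta'}^{\ba}$. Lemma~\ref{lem:kr} gives $\mcR_f\circ\Psi_{\ba}=\mcR_c$, and likewise in the primed model, so $\mcR_f(S^{\ba})=\mcR_{f'}(S'^{\ba})$. It follows that
\[
|S^{\ba}-S'^{\ba}|\le C\,|\mcR_{f'}(S^{\ba})-\mcR_f(S^{\ba})|.
\]
Take expectations, and argue in the same way on the first two blocks under $\star$. We obtain
\begin{equation}\label{eq:close}
\E|S^{\ba}-S'^{\ba}|\le C\varepsilon\ \text{ for all }\ba\in\{0,1\}^M,\qquad \E|S^\star_{\le1}-S'^\star_{\le1}|\le C\varepsilon .
\end{equation}

\paragraph{The discrepancy is nearly constant.} Define $G$ by \eqref{eq:G}, and let $S^1$ be the trajectory treated only in period $1$. For $a\in\{0,1\}$, applying $R_2',\dots,R_M'$ along $S^a$ gives $G(S_1^a,V)$, and applying them along $S'^a$ gives $V'$. So \eqref{eq:close} implies
\[
\E|G(S_1^a,V)-V'|\le C\varepsilon,\qquad a\in\{0,1\}.
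\]
Now $S_1^0=U_1$ and $S_1^1=\Lambda_{1,U_0}(U_1)$, and the density of $(U_0,U_1,V)$ is at least $1/K$. Hence $\int\mcE_1(G(\cdot,v))\,dv\le C\varepsilon$, coordinate by coordinate. With $\gamma(v)=\int G(x,v)\,dx$, Lemma~\ref{lem:poincare} gives
\[
\iint|G(x,v)-\gamma(v)|\,dx\,dv\le C\varepsilon .
\]

\paragraph{Conclusion.} Both $(S_1^\star,V)$ and $(S_1^0,V)$ have bounded densities. So $G(S_1^\star,V)$ and $G(S_1^0,V)$ are within $C\varepsilon$ of $\gamma(V)$ in $L^1$, which gives $\E|G(S_1^\star,V)-V'|\le C\varepsilon$. Finally,
\[
S^\star_{>1}=\Phi'\big(S_1^\star,G(S_1^\star,V)\big),\qquad S'^\star_{>1}=\Phi'(S_1'^\star,V').
\]
Since $\Phi'$ is Lipschitz, $\E|S^\star-S'^\star|\le C\varepsilon$. Together with \eqref{eq:close} for $\ba=0$, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

We first show that a good fit to the data recovers $\theta$ itself.

\begin{lemma}\label{lem:param}
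Under the hypotheses of Theorem~\ref{thm:clt}, $\|\theta'-\theta\|_{\mcH}\le C\cdot\TV(P_{\theta'},P_\theta)^{8/9}$ for all $\theta'\in\Theta(m,K)$.
\end{lemma}

\begin{proof}
Keep the coupling and the notation $\varepsilon$ of the previous proof. Define
\[
\Gamma_t(s,a,u)=R_t'\big(s,a,F_t(s,a,u)\big).
\]
By \eqref{eq:close}, the variable $\Gamma_t(S^{\ba}_{t-1},a_t,U_t)=R_t'(S^{\ba}_{t-1},a_t,S_t^{\ba})$ is within $C\varepsilon$ of $U_t'$ in $L^1$. This holds for every $\ba\in\{0,1\}^M$, and also for $\star$ when $t=1$.

Compare $\ba=0$ with the sequence that gives treatment $a$ in period $t$ only. The density of $(S^0_{t-1},U_t)$ is bounded below, so
\begin{equation}\label{eq:gam1}
\iint|\Gamma_t(s,a,u)-\Gamma_t(s,0,u)|\,ds\,du\le C\varepsilon .
\end{equation}
For $t\ge2$, compare $\ba=0$ with the sequence that treats in period $t-1$ only. The density of $(S^0_{t-2},S^0_{t-1},U_t)$ is bounded below, so $\int\mcE_{t-1}(\Gamma_t(\cdot,0,u))\,du\le C\varepsilon$. By Lemma~\ref{lem:poincare},
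\begin{equation}\label{eq:gam2}
\iiint|\Gamma_t(s,0,u)-\Gamma_t(s',0,u)|\,ds\,ds'\,du\le C\varepsilon .
\end{equation}

On a cube of dimension $N$, the Gagliardo--Nirenberg inequality \citep{nirenberg} states that for $j<l$,
\[
\|w\|_{C^j}\le C\,\|w\|_1^{(l-j)/(l+N)}\,\|w\|_{C^l}^{(j+N)/(l+N)}.
\]
Apply it with $j=D+1$ and $l=m-1$ to $f^0_{\theta'}-f^0_\theta$ and to the differences in \eqref{eq:gam1} and \eqref{eq:gam2}. These functions are bounded in $C^{m-1}$ and have at most $D$ variables, and $(m-D-2)/(m-1+D)=8/9$. So each is $O(\varepsilon^{8/9})$ in $C^{D+1}$.

The normalization gives $\Gamma_1(s,0,u)=u$, and $\Gamma_t(0,0,u)=u$ for $t\ge2$. Hence $\Gamma_t(s,a,u)-u$ is $O(\varepsilon^{8/9})$ in $C^{D+1}$ for all $t$ and $a$. Substituting $u=R_t(s,a,x)$ gives the same bound for $R_t'-R_t$.

By \eqref{eq:density}, $c'\circ(\Psi_0')^{-1}-c\circ\Psi_0^{-1}$ is then $O(\varepsilon^{8/9})$ in $C^D$. So is $c'\circ(\Psi_0')^{-1}-c'\circ\Psi_0^{-1}$, because $c'$ is bounded in $C^{D+1}$. Subtracting and composing with $\Psi_0$ bounds $c'-c$ in $C^D$. The $C^D$ norm dominates the norm of $\mcH$.
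\end{proof}

Unmarked norms below are those of $\mcH$, and we abbreviate $\dot\ell=\dot\ell_\theta$ and $\dot\tau=\dot\tau_\theta$.

\paragraph{Smoothness in $\theta$.} Since $D\ge3$, the space $\mcH$ embeds in $C^1$. The set $\Theta(m,2K)$ is convex. On it, direct differentiation of \eqref{eq:density} bounds the first directional derivative by $C\|h\|_{C^1}$ and the second by $C\|h\|_{C^1}\|h'\|_{C^1}$. The densities are bounded below. Therefore $\dot\ell_{\theta'}(z)$ and $\dot\tau_{\theta'}$ are bounded and Lipschitz in $\theta'$, uniformly in $z$.

If $\theta'\in\Theta(m,K)$ and $h\in\mcH_0$, then $\theta'+\eta h\in\Theta(m,2K)$ for small $|\eta|$. Differentiating the total mass of $P_{\theta'+\eta h}$ gives $\int\dot\ell_{\theta'}\,dP_{\theta'}=0$. Taking expectations under the true law, we get
\begin{equation}\label{eq:score}
\E[\dot\ell_{\theta'}]=-\E\big[\dot\ell_{\theta'}\,(e^{\ell_{\theta'}-\ell_\theta}-1)\big]
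=-\Sigma(\theta'-\theta)+O(\|\theta'-\theta\|^2),\qquad \Sigma:=\E[\dot\ell\otimes\dot\ell].
\end{equation}

\paragraph{The influence function.} Define $\mcA:\mcH\to L^2(P_\theta)$ by $\mcA h=\ip{\dot\ell}{h}$, so that $\Sigma=\mcA^*\mcA$. Apply Theorem~\ref{thm:stable}, with $2K$ in place of $K$, to $\theta'=\theta+\eta h$. Dividing by $\eta$ and letting $\eta\to0$ gives
\[
|\ip{\dot\tau}{h}|\le C\,\E|\mcA h|\le C\,\|\mcA h\|_{L^2}
\]
for all $h\in\mcH_0$, and hence for all $h\in\mcH$. By the Riesz representation theorem, $\dot\tau=\mcA^*\alpha$ for some $\alpha$ in the closure of the range of $\mcA$. In particular, $\E\alpha=0$.

The likelihood factors into conditional densities of surrogates, which involve only $\theta$, and conditional probabilities of assignments, which do not involve $\theta$. Scores of distinct factors are orthogonal martingale differences. So $\alpha$ is a gradient of $\tau$ that lies in the tangent space, whether or not the assignment probabilities are known. It is therefore the efficient influence function.

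\paragraph{The pilot.} Put $\eta=n^{-9/20}$. A bounded set of $C^m$ functions on a cube of dimension at most $D$ has an $\eta$-net in $C^1$ of log-cardinality $O(\eta^{-D/(m-1)})$ \citep{kt}. This is $o(n\eta^2)$.

Some net point $\tilde\theta$ has $X:=\ell_{\tilde\theta}-\ell_\theta=O(\eta)$ uniformly. Since $\E e^X=1$, both $|\E X|$ and $\E X^2$ are $O(\eta^2)$. By Chebyshev's inequality, the log-likelihood ratio of $\tilde\theta$ to $\theta$ is at least $-C_0n\eta^2$ with probability tending to one, for some constant $C_0$.

For any $\theta'$, the Hellinger affinity between $P_{\theta'}$ and $P_\theta$ is at most $\exp(-\TV(P_{\theta'},P_\theta)^2/2)$. Apply Markov's inequality to the square root of the likelihood ratio on $n'\ge n/3$ units. The log-likelihood ratio of $\theta'$ reaches $-C_0n\eta^2$ with probability at most
\[
\exp\big(C_0n\eta^2/2-n'\,\TV(P_{\theta'},P_\theta)^2/2\big).
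\]
A union bound over the net gives $\TV(P_{\hat\theta},P_\theta)=O_p(\eta)$. By Lemma~\ref{lem:param}, the error $h=\hat\theta-\theta$ satisfies $\|h\|=O_p(\delta)$, where $\delta=n^{-2/5}$.

\paragraph{The Riesz representer.} Let $v_\lambda=(\Sigma+\lambda I)^{-1}\mcA^*\alpha$. By the spectral theorem, $\|v_\lambda\|\le\|\alpha\|_{L^2}/(2\sqrt\lambda)$, and $\mcA v_\lambda\to\alpha$ in $L^2$ as $\lambda\to0$.

Lipschitz continuity, together with Chebyshev's inequality in the Hilbert--Schmidt norm, gives $\|\hat\Sigma-\Sigma\|_{\mathrm{op}}+\|\dot\tau_{\hat\theta}-\dot\tau\|=O_p(\delta)$. Therefore
\[
\hat v-v_\lambda=(\hat\Sigma+\lambda I)^{-1}\big[(\dot\tau_{\hat\theta}-\dot\tau)-(\hat\Sigma-\Sigma)v_\lambda\big]
=O_p(\delta\lambda^{-3/2})=O_p(n^{-1/40}).
\]
In particular, $\|\hat v\|=O_p(\lambda^{-1/2})$. Since $\delta\le\lambda$, we also have
\[
\dot\tau-\Sigma\hat v=(\dot\tau-\dot\tau_{\hat\theta})+(\hat\Sigma-\Sigma)\hat v+\lambda\hat v=O_p(\lambda^{1/2}).
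\]

\paragraph{Asymptotic linearity.} The pilot is independent of the half $O$. So Chebyshev's inequality in $\mcH$ gives $(\E_O-\E)[\dot\ell_{\hat\theta}-\dot\ell]=O_p(\delta n^{-1/2})$. Combining this with \eqref{eq:score},
\[
\E_O[\dot\ell_{\hat\theta}]=\E_O[\dot\ell]-\Sigma h+O_p(\delta^2).
\]
Also, $\tau(\hat\theta)=\tau+\ip{\dot\tau}{h}+O_p(\delta^2)$. Hence
\[
\hat\tau_O-\tau=\E_O[\mcA v_\lambda]+\ip{\hat v-v_\lambda}{\E_O[\dot\ell]}+\ip{\dot\tau-\Sigma\hat v}{h}+O_p(\delta^2\lambda^{-1/2}).
\]
The second and third terms are $O_p(n^{-21/40})$, and the last is $O_p(n^{-27/40})$. The variable $\E_O[\mcA v_\lambda-\alpha]$ has mean zero and variance $o(1/n)$. Thus $\hat\tau_O-\tau=\E_O[\alpha]+o_p(n^{-1/2})$. Averaging over the halves and applying the central limit theorem proves the expansion and the normal limit.

Finally, $\hat\sigma_O^2=\|\mcA\hat v\|_{L^2}^2+O_p(\delta/\lambda)$, and $\|\mcA\hat v-\alpha\|_{L^2}\to_p0$. So $\hat\sigma^2\to_p\sigma^2$, and the coverage statement follows from Slutsky's lemma. \qed

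\section{Proofs from Section~\ref{sec:ex}}

\subsection{Proof of Theorem~\ref{thm:add}}

By composing with $\arctan$, it suffices to consider bounded $\varphi$. Let $\mathrm{Per}(\varphi)$ be the set of $z$ such that $\varphi(\cdot+z)=\varphi$ almost everywhere. This is a subgroup of $\R^p$, and it is closed because translation is continuous in $L^1_{\mathrm{loc}}$.

Given $U_{<L}$, the vector $\Delta^{\ba}$ is fixed and $S_L^0$ has an almost everywhere positive density. So $\varphi$ is conserved if and only if $\Delta^{\ba}\in\mathrm{Per}(\varphi)$ almost surely, that is, if and only if $\G\subseteq\mathrm{Per}(\varphi)$. In the same way, for an additive novel treatment, $\varphi(S_L^\star)=\varphi(S_L^0)$ almost surely if and only if $\Delta^\star\in\mathrm{Per}(\varphi)$ almost surely.

Both ``if'' statements follow, since $\mathrm{Per}(\varphi)=\R^p$ forces $\varphi$ to be constant almost everywhere. For both converses, take the continuous function $\varphi=\min\{1,\operatorname{dist}(\cdot,\G)\}$, which has $\mathrm{Per}(\varphi)=\G$. \qed

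\subsection{Proof of Corollary~\ref{cor:add}}

For (i), we have $\Delta^{\ba}=\sum_{t=1}^LB^{L-t}Aa_t$. Its support is the stated column space, whose dimension is at most $kL$.

For (ii), treat only in period $L-1$. Then $\Delta^{\ba}=b(S^0_{L-1}+A)-b(S^0_{L-1})$, and $S^0_{L-1}$ has full support. So $\G$ contains the range of the continuous map $s\mapsto b(s+A)-b(s)$. Every proper closed subgroup of $\R^p$ lies in $\{z:w^\top z\in\mathbb Z\}$ for some $w\ne0$. If $\G$ were proper, then $w^\top(b(s+A)-b(s))$ would be continuous and integer-valued, and hence constant. This contradicts the hypothesis. Thus $\G=\R^p$, and Theorems~\ref{thm:add} and~\ref{thm:id} apply.

The hypothesis holds exactly when some $p+1$ vectors $b(s_i+A)-b(s_i)$ are affinely independent, which is an open condition. For density, choose the $s_i$ so that the $2p+2$ points $s_i$ and $s_i+A$ are distinct, and perturb the values of $b$ at these points with small bump functions. \qed

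\end{document}
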